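# Statistical Learnability Characterizes Adaptive Stabilization of Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about feedback is how much uncertainty it can overcome. For nonlinear systems in discrete time, sharp answers are known for particular families, most of them scalar. We give a general answer for systems with at most linear growth. Suppose the unknown part of the dynamics comes from a hypothesis class, and that each system could be stabilized if it were known. We show that all Lipschitz families built on the class can be stabilized from one trajectory, with a uniform gain, if and only if the class is *statistically* learnable. This holds in every dimension, for every Lipschitz constant, without full actuation, and under adversarial disturbances. Without continuity, the exact condition becomes online learnability for fully actuated systems and total boundedness in general. We also characterize when the state can merely be kept bounded, and show that randomization removes the classical $3/2+\sqrt2$ barrier to boundedness.

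## 1. Introduction

An adaptive controller has to learn a system while keeping it stable. It sees one trajectory and cannot reset. Each prediction error moves the state, often to a region about which it knows even less. In discrete time this loop can defeat every feedback law. Xie & Guo (2000) considered the scalar systems $x_{t+1}=\psi(x_t)+u_t+w_t$, with $\psi$ an unknown $\ell$-Lipschitz function and $w$ bounded. They proved that one controller can keep all of them bounded if and only if $\ell<3/2+\sqrt2$.

Similar thresholds are known for several other families, each by an argument fitted to that family. Guo (2002) raised the problem of characterizing the capability of feedback for general nonlinear systems of high dimension or order. The general methods that give a uniform gain need a finite or compact set of models. Learning theory suggests a weaker candidate condition: since the states are dependent and partly adversarial, one might expect the answer to be online learnability.

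In this paper we determine the condition exactly, and for Lipschitz systems it is weaker still. We fix a hypothesis class $\mathcal H$ and ask when every family of systems whose unknown part comes from $\mathcal H$ admits a single controller with finite gain.

| Systems allowed | Necessary and sufficient condition on $\mathcal H$ |
|---|---|
| Linear growth | Totally bounded in the sup norm |
| Linear growth, fully actuated | Online learnable |
| Lipschitz, any actuation | Statistically learnable |

The last row comes from a counting argument. To make the state grow by a factor $R$, a system must surprise the controller $\Omega(\log R)$ times. Across this range, a Lipschitz map is determined to fixed relative accuracy by its values at $O(\log R)$ points. A statistically learnable class has only $\exp(O(\log^2\log R))$ distinguishable behaviors on these points. A learner that discards a fixed fraction of them at each surprise therefore runs out of surprises first. One obstacle is that a majority of models may describe a system that cannot be stabilized. We avoid it by letting the models vote on inputs.

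Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 give two controllers and their guarantees. Section 5 gives the lower bounds and the resulting characterizations. All proofs are in the appendix.

## 2. Background and Notation

A *plant* is a map $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$, with dynamics
$$x_{t+1}=f(z_t)+w_t,\qquad z_t=(x_t,u_t).$$
States and inputs carry the Euclidean norm, and $|z|=\max(|x|,|u|)$. The disturbances $w_t$ are arbitrary, and no bound on them is known. Let $W_t=\max_{s<t}|w_s|$, with $W_0=0$.

A *controller* chooses $u_t$ from $x_0,\dots,x_t$, and is deterministic unless stated otherwise. It *stabilizes* $f$ with gain $G$ and rate $\rho\in(0,1)$ if, for all $x_0$, $w$ and $t$,
$$|z_t|\le G\max(\rho^t|x_0|,\,W_t).\tag{1}$$
This is exponential input-to-state stability.

A *family* $\mathcal F$ is a nonempty set of plants for which there are constants $L,G\ge1$ and $\rho$ such that each $f\in\mathcal F$ satisfies $|f(z)|\le L|z|$ and has its own controller $\kappa_f$ satisfying (1). Thus the only difficulty is that $f$ is unknown. The family is *Lipschitz* if every $f$ is $L$-Lipschitz. It is *fully actuated* if $m=d$ and every $f$ has the form $\psi(x)+u$. Constant offsets can be absorbed into $w$, and high-order systems are covered by stacking past values into the state.

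We study two goals:

- $\mathcal F$ is *uniformly stabilizable* if one controller stabilizes every $f\in\mathcal F$ with a common gain and rate.
- $\mathcal F$ is *boundedly stabilizable* if one controller ensures $\sup_t|z_t|<\infty$ for every $f\in\mathcal F$, every $x_0$ and every bounded $w$. This is the notion of Xie & Guo (2000).

Let $\mathcal H\subseteq[-1,1]^{\mathcal Z}$ be a hypothesis class on an arbitrary domain. A family is *built on* $\mathcal H$ if each of its plants has the form
$$f_h(z)=g\big(z,\,h(\phi_1(z)),\dots,h(\phi_p(z))\big)\quad\text{for some }h\in\mathcal H.$$
The feature maps $\phi_i$ are known and arbitrary. The link $g$ is known and satisfies
$$|g(z,y)-g(z,y')|\le B|z|\,\|y-y'\|_\infty\quad\text{for } y,y'\in[-1,1]^p,$$
for some constant $B$. So $h$ supplies unknown state-dependent coefficients. Every family is built on its own *normalized class*, which consists of the functions $(z,i)\mapsto f_i(z)/(L|z|)$, set to $0$ at $z=0$.

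A set $S\subseteq\mathcal Z$ is *$\alpha$-shattered* if there are witnesses $s_\zeta$ such that, for every $\sigma\in\{\pm1\}^S$, some $h$ satisfies $\sigma_\zeta(h(\zeta)-s_\zeta)\ge\alpha$ for all $\zeta\in S$. The supremum of the sizes of such sets is $\mathrm{fat}_\alpha(\mathcal H)$. A complete binary tree with nodes labeled by pairs $(\zeta,s)$ is $\alpha$-shattered if the signs along each path are realized by some $h$ in the same sense.

We call $\mathcal H$ *statistically learnable* if $\mathrm{fat}_\alpha(\mathcal H)<\infty$ for all $\alpha>0$. We call it *online learnable* if, for each $\alpha>0$, its $\alpha$-shattered trees have bounded depth. These are the standard characterizations of agnostic PAC learning and online learning (Bartlett et al., 1996; Alon et al., 1997; Rakhlin et al., 2015).

**Related Work:** The closest work studies the capability of feedback, and is surveyed by Guo (2020). Besides the Lipschitz threshold, it includes an impossibility result for high-order systems (Zhang & Guo, 2002) and a semiparametric extension (Huang & Guo, 2012). It also includes exact criteria for scalar parametric systems with superlinear growth (Guo, 1997; Li et al., 2006; Liu, 2026), a regime we do not treat. Zames (1998) proposed metric complexity as a basis for a theory of adaptation.

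Trying controllers until one is not falsified is a classical method (Mårtensson, 1985; Cusumano & Poolla, 1988; Hespanha et al., 2003). Ho et al. (2021) prove mistake bounds for nonlinear systems with a compact parameter space. For linear systems, Chen & Hazan (2021) show that exponentially large transients are unavoidable, and Chen et al. (2021) obtain finite gain under misspecification. Our controller needs no compactness of the family. Sequential complexities have been used to study policy regret (Bhatia & Sridharan, 2020) and next-state prediction (Raman et al., 2024), which are different goals from stability.

We use several known techniques. Updating a model online, on data generated by the controllers synthesized from it, appears in Ross & Bagnell (2012), in a setting with resets. Our learner is a plurality form of halving (Littlestone, 1988; Auer & Long, 1999), run on a finite cover as in transductive online learning (Kakade & Kalai, 2005). The distinction between exponential growth, large shattered sets and infinite shattered sets has a counterpart in topological dynamics (Kerr & Li, 2007).

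## 3. A Simple Switching Algorithm

We begin with a controller, *Switch*, that aims only at boundedness. Let $\mathcal F$ be a Lipschitz family. For $R>0$, let $f^R(z)=f(Rz)/R$ on the ball $|z|\le G$. All these maps are $L$-Lipschitz and vanish at $0$. By the Arzelà–Ascoli theorem, the set of all maps with these two properties has a finite $\frac18$-net $\theta_1,\dots,\theta_J$ in the sup norm. The same net serves every scale $R$.

*Switch* runs in stages. A stage picks an index $i\le J$ and a scale $R\ge\max(|x|,1)$ that is at least twice the previous scale. It selects a model $\hat f\in\mathcal F$ with $\|\hat f^R-\theta_i\|_\infty\le\frac14$, or any model if there is none. It then starts $\kappa_{\hat f}$ from the current state. The stage ends when a residual $|x_{t+1}-\hat f(z_t)|$ exceeds $R$.

### 3.1 Analysis

One good guess at a large scale is enough.

**Lemma 3.1.** *During a stage, $|z_t|\le GR$. If the true plant satisfies $\|f^R-\theta_i\|_\infty\le\frac14$ and $R\ge2\sup_t|w_t|$, the stage never ends.*

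A random guess is good with probability at least $1/J$, whatever the family.

**Corollary 3.1.** *Let Switch use the smallest allowed scales and independent uniform indices. For every plant in a Lipschitz family, every $x_0$ and every bounded disturbance, $\sup_t|z_t|<\infty$ almost surely.*

In particular, randomized feedback handles the family of Xie & Guo for every $\ell$, provided $\psi$ is fixed before the random choices are made. A deterministic controller needs some relation between the behaviors of the plant at different scales. A very weak restriction on $\mathcal H$ provides one. Call $\mathcal H$ *closed* if it is closed in the product topology.

**Theorem 3.1.** *Suppose $\mathcal H$ is closed and does not $\alpha$-shatter an infinite set for any $\alpha>0$. Then every Lipschitz family built on $\mathcal H$ is boundedly stabilized by Switch, with a deterministic rule for the scales and indices.*

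**Drawback of Switch:** Theorem 3.1 gives no bound on the peak of the trajectory, and does not make the state converge when the disturbance vanishes. *Switch* discards what it observes in a failed stage. The next controller carries this information from one scale to the next.

## 4. Voting Methods for Uniform Stabilization

We measure a family by the number of models needed to describe it across a range of scales. For $a>0$ and $R\ge1$, let
$$\|f-f'\|_{a,R}=\sup_{|z|\le Ra}\frac{|f(z)-f'(z)|}{\max(|z|,a)}.$$
Let $N(\epsilon,R)$ be the supremum over $a$ of the size of a smallest subset of $\mathcal F$ that $\epsilon$-covers $\mathcal F$ in this distance. The *growth exponent* of the family is
$$\beta(\epsilon)=\limsup_{R\to\infty}\frac{\log N(\epsilon,R)}{\log R}.$$
It counts the new bits of uncertainty per doubling of the state.

Let $\mathcal F$ be Lipschitz, let $k\ge1$ be an integer with $G\rho^k\le\frac12$, and set
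$$\epsilon=\frac1{16G^2},\qquad\Lambda=2LG,\qquad Q=(1+16LG^2)^m,\qquad K=Q^k.$$
The ball $|u|\le Gr$ can be partitioned into at most $Q$ *cells* of diameter at most $r/(4GL)$. In Algorithm 1, each surviving model runs its own controller on the observed states and votes for a cell.

---

**Algorithm 1: Vote.**

**Input:** the family $\mathcal F$, its controllers $\kappa_f$, and an integer $M$.

Repeat the following *phase* forever, where $x$ denotes the current state.

1. Set $r_0=|x|$. If $r_0=0$, play $u=0$ for one step and end the phase.
2. Let $V\subseteq\mathcal F$ be a smallest $\epsilon$-cover for $\|\cdot\|_{a,R}$, with $a=r_0/2$ and $R=2G\Lambda^M$.
3. While $|x|>r_0/2$ and $V\neq\emptyset$, run a *trial*. Set $r=|x|$, mark every model in $V$ active, and restart its controller. Then, for up to $k$ steps:
   - Each active $\hat f$ proposes the input that $\kappa_{\hat f}$ assigns to the states seen in this trial.
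   - Choose a cell with the most proposals and play one of them, $u$. Deactivate the models whose proposals lie in other cells.
   - Observe the next state $x'$. Delete from $V$ every $\hat f$ with $|x'-\hat f(x,u)|>r/(4G)$.
   - If no active model remains in $V$, the trial *fails* and stops.

   A trial that completes $k$ steps without failing *succeeds*.

---

### 4.1 Analysis

A model that stays active certifies that the state has contracted, even if that model is wrong elsewhere. Each trial therefore makes progress in either control or learning.

**Lemma 4.1.** *Whatever generates the states, all proposals lie in the ball $|u|\le Gr$, and $|z_t|\le Gr$ at each step of a trial. A successful trial ends with $|x|\le r/2$. A failed trial deletes at least a $1/K$ fraction of $V$.*

It remains to choose $M$ so that $M$ failures exhaust the cover of every scale that $M$ failures can reach.

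**Theorem 4.1.** *Let $\mathcal F$ be a Lipschitz family, and let the integer $M$ satisfy*
$$M>K\ln N(\epsilon,\,2G\Lambda^M).\tag{2}$$
*Then Vote stabilizes every $f\in\mathcal F$ with gain $18G^2\Lambda^{2M}$ and rate $2^{-1/T}$, where $T=kM\log_2(2\Lambda)$. The same bound holds for the dynamics $x_{t+1}=f(z_t)+\Delta_t+w_t$, with arbitrary errors $|\Delta_t|\le\epsilon|z_t|$.*

Condition (2) holds for all large $M$ whenever $\beta(\epsilon)<1/(K\ln\Lambda)$. The true system need not belong to the family. The tolerated misspecification depends only on the known-model gain $G$, and not on $L$, the dimensions or the size of $\mathcal F$.

For a statistically learnable class, the growth exponent is zero.

**Lemma 4.2.** *Let $\mathcal F$ be a Lipschitz family built on $\mathcal H$. For any $\epsilon>0$ and $R\ge 1$, put $\alpha=\min(1,\epsilon/(4B))$ and $n=p(2+\log_2R)(1+16L/\epsilon)^{d+m}$. Then, for absolute constants $c,C>0$,*
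$$\ln N(\epsilon,R)\le C\big(1+\mathrm{fat}_{c\alpha}(\mathcal H)\big)\ln^2(2n/\alpha).$$

**Corollary 4.1.** *Take $\epsilon=1/(16G^2)$ and $\alpha$ as above, and suppose $v=2+\mathrm{fat}_{c\alpha}(\mathcal H)$ is finite. Then $\mathcal F$ is uniformly stabilizable with gain $\exp(O(v\log^2v))$. The hidden constant depends only on $d,m,p,B,L,G,\rho$.*

**Fully Actuated Plants:** When any prediction can be cancelled by an input, the models can vote directly on predictions. Each failure then halves $V$, and the condition on the growth exponent no longer involves the dimension.

**Theorem 4.2.** *Let $\mathcal F$ be fully actuated, with $|\psi(x)|\le\ell|x|$ for some $\ell\ge1$. If $\beta(1/16)<1/\log_2(3\ell)$, then $\mathcal F$ is uniformly stabilizable.*

## 5. Lower Bounds and Characterizations

Our lower bounds place shattered points at successive scales, so that each surprise carries the state to a scale where the plant is still unknown.

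**Theorem 5.1.**

*(a) If $\mathrm{fat}_\alpha(\mathcal H)\ge n\ge 1$, there is a scalar, fully actuated family built on $\mathcal H$, with $p=2$, $B=16/\alpha$ and $80$-Lipschitz $\psi$, such that the following holds. For every controller, even a randomized one, some plant and some $x_0\ne0$ give, with $w=0$,*
$$\mathbb E\sup_t|x_t|\ge2^{(n-5)/2}|x_0|.$$
*If $\mathrm{fat}_\alpha(\mathcal H)=\infty$, a single family has this property for all $n$.*

*(b) If $\mathcal H$ $\alpha$-shatters an infinite set, some Lipschitz family built on $\mathcal H$ is not boundedly stabilizable.*

*(c) For every $d$ and $\ell\ge20$, there is a fully actuated family with $\ell$-Lipschitz $\psi$ that has $\beta(\epsilon)\le1/\log_2(\ell/10)$ for all $\epsilon>0$ and is not boundedly stabilizable.*

By Theorem 4.2 and part (c), the critical growth exponent for fully actuated systems is $(1+o(1))/\log_2\ell$ as $\ell\to\infty$, in every dimension. Feedback can absorb about one new bit of uncertainty each time the state grows by a factor $\ell$. Part (a) shows that the randomization of Corollary 3.1 cannot give a finite expected gain in general. For $\pm1$-valued classes, it also shows that the exponent in Corollary 4.1 has the right dependence on the VC dimension, up to logarithms.

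We can now state the characterization in full.

**Theorem 5.2.** *Let $\mathcal H\subseteq[-1,1]^{\mathcal Z}$ be any class.*

1. *Every Lipschitz family built on $\mathcal H$ is uniformly stabilizable if and only if $\mathcal H$ is statistically learnable.*
2. *Every fully actuated family built on $\mathcal H$ is uniformly stabilizable if and only if $\mathcal H$ is online learnable.*
3. *Every family built on $\mathcal H$ is uniformly stabilizable if and only if $\mathcal H$ is totally bounded in the sup norm.*
4. *If $\mathcal H$ is closed, every Lipschitz family built on $\mathcal H$ is boundedly stabilizable if and only if $\mathcal H$ does not $\alpha$-shatter an infinite set for any $\alpha>0$.*

The first three conditions are distinct. Thresholds on the line satisfy only the first. Indicators of single points in an infinite domain satisfy only the first two.

## 6. Discussion

Corollary 4.1 applies to neural network models. Fix a ReLU architecture, and let $\mathcal F$ contain all its $L$-Lipschitz networks that vanish at $0$ and have known-model gain $G$ and rate $\rho$. The architecture has finite pseudo-dimension (Bartlett et al., 2019), and dividing by $L|z|$ preserves this. So $\mathcal F$ is uniformly stabilizable, with no bound on the weights or biases. Neither compactness nor online learnability holds here. Already for one unit, $\max(x-b,0)/x$ at $x=4^i$ and $b=2\cdot4^j$ is $0$ for $i\le j$ and at least $\frac12$ for $i>j$, so the normalized class contains thresholds.

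The corollary also applies to nonparametric families. If a scalar $\psi$ is convex and $\ell$-Lipschitz with $\psi(0)=0$, then $\psi(x)/(\ell x)$ is nondecreasing with values in $[-1,1]$. Such functions have $\mathrm{fat}_\alpha\le1/\alpha$. Adding convexity to the family of Xie & Guo thus makes it uniformly stabilizable for every $\ell$.

The results have limits. Theorem 5.2 concerns all families built on a class, and a particular family can be easier than its class suggests. For one fixed family we give sufficient conditions, and we do not compute exact constants such as $3/2+\sqrt2$. We assume full state observation and at most linear growth. The controllers are not computationally efficient, and we do not claim that the dependence of the gain on $m$ and $k$ is optimal.

## 7. Conclusion

We have characterized the hypothesis classes whose uncertainty feedback can always overcome in systems of linear growth. For Lipschitz systems the condition is the one that governs learning from independent samples, although the controller sees a single adversarial trajectory. Stronger forms of learnability become necessary only when continuity is dropped. A corresponding theory for superlinear growth remains open.

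## Appendix: Proofs

We use the standard fact that the unit ball of a $D$-dimensional normed space contains a $\delta$-net of size at most $(1+2/\delta)^D$. Taking $\delta=1/(8LG^2)$ gives the cells of Section 4. We also use three published results.

**(F1)** (Alon et al., 1997.) There are absolute constants $c,C>0$ with the following property. For any $\mathcal H\subseteq[-1,1]^{\mathcal Z}$, any $\alpha\in(0,1]$ and any $n$ points, some subset of $\mathcal H$ of size at most $\exp\big(C(1+\mathrm{fat}_{c\alpha}(\mathcal H))\ln^2(2n/\alpha)\big)$ is an $\alpha$-cover of $\mathcal H$ in the sup norm on these points.

**(F2)** (Rakhlin et al., 2015.) An *expert* is a rule that maps each finite sequence $\zeta_1,\dots,\zeta_t$ to a prediction in $[-1,1]$ for $\zeta_t$. Let $\mathcal H$ be online learnable and $\alpha>0$. There is a constant $D$ such that, for each $n\ge2$, some set of at most $n^D$ experts has the following property. For every $h\in\mathcal H$ and every sequence of at most $n$ points, one expert predicts all the values $h(\zeta_t)$ within $\alpha$.

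**(F3)** (Rosenthal, 1974.) A uniformly bounded sequence of real functions on a set has either a pointwise convergent subsequence or an independent subsequence $(F_j)$. Independence means that, for some $s$ and $\alpha>0$, every finite sign pattern $\sigma$ is realized by a point at which $\sigma_j(F_j-s)\ge\alpha$ for all indices $j$ in the pattern.

### A. Analysis of Switch

**Proof of Lemma 3.1.** The states of a stage form a trajectory of $\hat f$ under $\kappa_{\hat f}$, with the residuals as disturbances. The initial state and all residuals before the stage ends have norm at most $R$. So (1) gives $|z_t|\le GR$.

If $\|f^R-\theta_i\|_\infty\le\frac14$, then $f$ is an eligible model, so the selected $\hat f$ satisfies the same inequality. Hence $|f(z)-\hat f(z)|\le R/2$ for $|z|\le GR$. Every residual is then at most $R/2+|w_t|\le R$. ∎

**Proof of Corollary 3.1.** The scale of a stage is determined by the past, and some $\theta_i$ is within $\frac18$ of $f^R$. Given the past, the stage draws such an index with probability at least $1/J$. Almost surely, if there are infinitely many stages, then infinitely many of them draw such an index. Since the scales tend to infinity, this contradicts Lemma 3.1. So some stage never ends, and the trajectory is bounded. ∎

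**Proof of Theorem 3.1.** Let $Z_0$ be a countable dense subset of the ball $|z|\le G$. Fix $z\in Z_0$ and $i\le p$, and consider the functions $h\mapsto h(\phi_i(2^jz))$ on $\mathcal H$, for $j\in\mathbb N$.

An independent subsequence would give infinitely many distinct points on which every finite sign pattern is realized with a common margin. Since $\mathcal H$ is compact, every infinite pattern would be realized too, which is excluded. By (F3), every subsequence therefore has a further subsequence that converges at every $h\in\mathcal H$.

The maps $y\mapsto2^{-j}g(2^jz,y)$ on $[-1,1]^p$ are $BG$-Lipschitz. Each takes a value of norm at most $LG$, because $\mathcal F$ is nonempty. So every subsequence of them has a uniformly convergent subsequence.

Diagonalizing over $z$ and $i$ gives an infinite set $S\subseteq\mathbb N$, independent of $f$, along which $f^{2^j}(z)$ converges for every $f\in\mathcal F$ and $z\in Z_0$. These maps are $L$-Lipschitz, so along $S$ they converge uniformly on the ball. The limit $f^\infty$ is $L$-Lipschitz and vanishes at $0$.

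Let *Switch* use the smallest allowed scale in $\{2^j:j\in S\}$ and cycle through the indices. Choose $i$ with $\|f^\infty-\theta_i\|_\infty\le\frac18$. If there were infinitely many stages, a sufficiently late stage with index $i$ would satisfy both conditions of Lemma 3.1, a contradiction. ∎

### B. Analysis of Vote

**Proof of Lemma 4.1.** Count time from the start of the trial. Suppose $\hat f$ is still active and in $V$ after $t$ steps, and let $\hat u_s$ be its proposals. For $s<t$, the inputs $u_s$ and $\hat u_s$ lie in the same cell, so
$$|x_{s+1}-\hat f(x_s,\hat u_s)|\le\frac r{4G}+L\cdot\frac r{4GL}=\frac r{2G}.$$
The observed states thus form a trajectory of $\hat f$ under $\kappa_{\hat f}$, with disturbances at most $r/(2G)$. By (1),
$$|(x_t,\hat u_t)|\le\max(G\rho^tr,\ r/2).$$
This is at most $Gr$ for every $t$, and at most $r/2$ for $t=k$. Since $u_t$ is one of the proposals, the claims about norms follow.

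Let $a_t$ be the number of active models in $V$ after $t$ steps, and $e_t$ the number deleted so far in the trial. The chosen cell holds at least $a_t/Q$ proposals. Each of the corresponding models either stays active or is deleted. Hence
$$a_{t+1}+e_{t+1}\ge a_t/Q+e_t\ge(a_t+e_t)/Q.$$
At a failure, $a_t=0$ for some $t\le k$, so $e_t\ge a_0/K$. ∎

The next lemma converts bounds on trials into a gain, and we use it for several controllers. Each works in phases as *Vote* does. From $x=0$, a phase is one step with $u=0$, after which the state equals the disturbance. From $|x|=r_0>0$, it is a sequence of trials, and it stops at the latest when a trial ends with $|x|\le r_0/2$. Call a phase *quiet* if all its disturbances satisfy $|w|\le r_0/(16G)$.

**Lemma B.1.** *Let $G\ge1$ and $\Lambda\ge2$, and let $k,M$ be positive integers. Suppose that:*

*(i) A trial starting at norm $r$ takes between $1$ and $k$ steps and keeps $|z_t|\le Gr$. It either succeeds, ending at norm at most $r/2$, or fails, ending at norm at most $(\Lambda-\frac12)r+|w|$, where $w$ is its last disturbance.*

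*(ii) A phase stops at its $M$-th failure, if not before.*

*Then every trial of a quiet phase starts with $r_0/2<r\le\Lambda^{M-1}r_0$. Suppose also that:*

*(iii) A quiet phase stops only with $|x|\le r_0/2$.*

*Then the controller has gain $18G^2\Lambda^{2M}$ and rate $2^{-1/T}$, where $T=kM\log_2(2\Lambda)$.*

**Proof.** Every trial starts with $r>r_0/2$. In a quiet phase this gives $|w|\le r/8$, so a failure multiplies the norm by at most $\Lambda$. A trial preceded by $F\le M-1$ failures and $S$ successes therefore starts with
$$r_0/2<r\le\Lambda^F2^{-S}r_0.$$
This proves the first claim. It also gives $S<1+(M-1)\log_2\Lambda$, so $F+S+1\le M\log_2(2\Lambda)$. Thus a quiet phase lasts at most $T$ steps, and by (iii) it at least halves the norm.

Now fix $t$ and let $W=W_t$. Later disturbances do not affect $z_t$, so set them to zero. A success does not increase $|x|+W$, and a failure multiplies it by at most $\Lambda$. Let $n_i$ be the norm of the state at the start of phase $i=0,1,\dots$, and let $u_t$ be chosen in phase $j$. Then
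$$n_{i+1}\le\Lambda^M(n_i+W),\qquad|z_t|\le G\Lambda^M(n_j+W).$$

Phase $i$ is quiet whenever $n_i\ge16GW$. If this holds for all $i\le j$, then $t<(j+1)T$ and
$$n_j\le2^{-j}|x_0|\le2\cdot2^{-t/T}|x_0|.$$
Otherwise, take the last $i\le j$ with $n_i<16GW$. Either $i=j$ or $n_j\le n_{i+1}$, and in both cases $n_j\le17G\Lambda^MW$. Substituting gives $|z_t|\le18G^2\Lambda^{2M}\max(2^{-t/T}|x_0|,W)$. ∎

**Proof of Theorem 4.1.** We check the conditions of Lemma B.1, allowing for the errors $\Delta_t$. A failed trial ends at norm at most
$$(L+\epsilon)Gr+|w|\le(\Lambda-\tfrac12)r+|w|.$$
With Lemma 4.1, this gives (i). After $M$ failures, (2) gives $|V|\le e^{-M/K}N(\epsilon,2G\Lambda^M)<1$. So $V$ is empty, which gives (ii).

For (iii), consider a quiet phase with $r_0>0$. Let $f^*$ be a model in the initial cover with $\|f-f^*\|_{a,R}\le\epsilon$. By the first claim of Lemma B.1, every trial has $a<r$ and $|z_t|\le Gr\le Ra$. Also $|w_t|\le r/(8G)$. Hence
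$$|x_{t+1}-f^*(z_t)|\le\epsilon Gr+|\Delta_t|+|w_t|\le2\epsilon Gr+\frac r{8G}=\frac r{4G}.$$
So $f^*$ is never deleted, and the phase can stop only with $|x|\le r_0/2$. ∎

**Proof of Lemma 4.2.** Fix $a$. For $j=0,\dots,\lceil\log_2R\rceil$, choose a net of the ball $|z|\le2^ja$ with radius $2^ja\epsilon/(8L)$ and at most $(1+16L/\epsilon)^{d+m}$ points. The feature maps send all these net points to at most $n$ points of $\mathcal Z$. Apply (F1) on these points to the subclass $\{h:f_h\in\mathcal F\}$.

It suffices to show that $\|f_h-f_{h'}\|_{a,R}\le\epsilon$ whenever $h$ and $h'$ in this subclass agree there within $\alpha$. Let $|z|\le Ra$ and $\mu=\max(|z|,a)$. Take the least $j\ge0$ with $2^ja\ge\mu$, so that $2^ja\le2\mu$. There is a net point $z'$ with $|z'|\le2\mu$ and $|z-z'|\le\epsilon\mu/(4L)$. Then
$$|f_h(z)-f_{h'}(z)|\le2L|z-z'|+B|z'|\alpha\le\epsilon\mu.\qquad∎$$

**Proof of Corollary 4.1.** With $R=2G\Lambda^M$, Lemma 4.2 has $n=O(M)$. So the right side of (2) is $O(v\ln^2(2M))$, and (2) holds for some $M=O(v\ln^2v)$. Apply Theorem 4.1. ∎

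**Proof of Theorem 4.2.** Use the phases of Algorithm 1 with $\epsilon=\frac1{16}$, $G=2\ell$, $\Lambda=3\ell$ and $k=1$. By the assumption on $\beta$, some $M$ satisfies $M>\log_2N(\frac1{16},2G\Lambda^M)$.

Replace a trial by the following single step, where $r=|x|$. Each model in $V$ predicts $\hat\psi(x)$. If some closed ball of radius $r/8$ contains more than half of the predictions, let $y_0$ be the center of such a ball. Otherwise let $y_0=0$. Play $u=-y_0$, and set $y=x'-u$. The trial fails if $|x'|>r/2$. Only in that case, delete the models whose predictions are farther than $r/8$ from $y$.

We have $|y_0|\le(\ell+\frac18)r\le Gr$ and $|x'|\le(2\ell+\frac18)r+|w|$. This gives (i).

Suppose more than half of the predictions lie within $r/8$ of $y$. Then $y_0$ is also the center of a majority ball, and the two balls share a prediction. So $|x'|=|y-y_0|\le r/4$, and the trial succeeds. Each failure thus deletes at least half of $V$, which gives (ii).

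In a quiet phase, $|w|\le r/16$. By the first claim of Lemma B.1, the cover element nearest the true plant predicts $\psi(x)$ within $r/16$. Since $y=\psi(x)+w$, it is never deleted. This gives (iii). ∎

### C. Lower Bounds and Characterizations

**Proof of Theorem 5.1.** Fix $\lambda\ge2$ and $A\ge2\lambda$. For $j\ge0$, let $\chi_j$ rise linearly from $0$ to $1$ on $[\lambda^j,2\lambda^j]$, equal $1$ on $[2\lambda^j,\lambda^{j+1}]$, fall linearly to $0$ on $[\lambda^{j+1},2\lambda^{j+1}]$, and vanish elsewhere. These functions sum to at most $1$, with equality on $[2,\infty)$. Call $j$ *relevant* at $x$ if $\chi_j(|x|)>0$. At most two indices are relevant at any $x$, and they are consecutive.

For $b\in[-1,1]^{\mathbb N}$, set
$$\psi_b(x)=A\,c_b(|x|)\,x,\qquad c_b(r)=\sum_{j\ge0}b_j\chi_j(r).$$
Since $|c_b|\le1$ and $r|c_b'(r)|\le4$ almost everywhere, $\psi_b$ is $5A$-Lipschitz. The plant $\psi_b(x)+u$ is stabilized by $u=-\psi_b(x)$ with gain $A$ and any rate. So any nonempty set of these plants is a Lipschitz family.

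Take $w=0$, and suppose $|x_t|\ge2$. Choose a sign $\sigma_t$ with $\sigma_t\langle x_t,u_t\rangle\ge0$. Call step $t$ *expanding* if $b_j=\sigma_t$ for all $j$ relevant at $x_t$. In that case
$$|x_{t+1}|=|\sigma_tAx_t+u_t|\ge A|x_t|.$$
If $j$ is relevant at $x_t$, then $|x_t|>\lambda^j$, so $|x_{t+1}|>2\lambda^{j+1}$. Hence no index is relevant twice in a run of expanding steps.

Against a deterministic controller, start at $|x_0|=2$ and assign each $b_j$ when it first becomes relevant, so that every step expands. Set the remaining entries to $1$. This defines a fixed $b\in\{\pm1\}^{\mathbb N}$ whose trajectory diverges.

*(c)* Take $\lambda=\ell/10$, $A=2\lambda$, and all $b\in\{\pm1\}^{\mathbb N}$. We have just shown that this family is not boundedly stabilizable. Any two of its plants differ by at most $\epsilon a$ where $|x|\le\epsilon a/(2\ell)$. At most $\log_\lambda R+O(1)$ indices are relevant in the range $\epsilon a/(2\ell)\le|x|\le Ra$, uniformly in $a$. So $\log_2N(\epsilon,R)\le\log_\lambda R+O(1)$, and $\beta(\epsilon)\le1/\log_2\lambda$.

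*(b)* Take $\lambda=2$ and $A=16$. Let $\zeta_0,\zeta_1,\dots$ be $\alpha$-shattered with witnesses $s_j$, and put
$$b_j(h)=\mathrm{clip}\big((h(\zeta_j)-s_j)/\alpha\big),$$
where clip denotes projection onto $[-1,1]$. The plants $\psi_{b(h)}(x)+u$ are built on $\mathcal H$ with $B=16/\alpha$: one feature map returns $\zeta_j$ for the relevant even index, and the other for the relevant odd index. A feature is arbitrary, and ignored by the link, when there is no such index. Every sign sequence equals $b(h)$ for some $h$, so the divergence argument applies.

*(a)* Use the same construction, placing a shattered set of size $n$ at consecutive indices $i,\dots,i+n-1$. Unused indices get coefficient $0$. If $\mathrm{fat}_\alpha(\mathcal H)=\infty$, place such blocks one after another for $n=1,2,\dots$.

On $2^{i+1}\le|x|\le2^{i+n}$, only indices of the block are relevant. Start at $x_0=2^{i+1}$. Draw independent uniform signs for the block, and take an $h$ that realizes them. As long as all earlier steps have expanded and the state is in this range, the currently relevant signs have not affected the past. So the next step expands with conditional probability at least $\frac14$.

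At most $(n+3)/4$ expanding steps take the state above $2^{i+n}=2^{n-1}x_0$. Hence
$$\mathbb E\sup_t|x_t|\ge4^{-(n+3)/4}\,2^{n-1}x_0=2^{(n-5)/2}x_0.$$
Some fixed choice of signs attains at least this average. ∎

**Proof of Theorem 5.2.** Part 1 follows from Corollary 4.1 and Theorem 5.1(a). Part 4 follows from Theorems 3.1 and 5.1(b). For the other parts, fix a partition of $\mathbb R$ into dense sets $D_1,D_2,\dots$. For example, take the sets $\mathbb Q+j\sqrt2$ and add all remaining points to $D_1$.

*Part 2, sufficiency.* Here $\psi(x)=f(x,0)$, so $|\psi(x)|\le\ell|x|$ with $\ell=L$. Use the controller from the proof of Theorem 4.2, but initialize $V$ with the experts of (F2) for $\alpha=1/(16B)$ and $n=pM$. Choose $M\ge2$ with $2^M>(pM)^D$.

At state $x$, give each expert the features of the earlier failed steps of this phase, followed by $\phi_1(x,0),\dots,\phi_p(x,0)$. Let $\hat y$ be its last $p$ outputs. Its prediction of $\psi(x)$ is the projection of $g((x,0),\hat y)$ onto the ball of radius $\ell|x|$.

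Conditions (i) and (ii) hold as before. The failed steps of a phase have at most $pM$ features in total. So one expert is $\alpha$-accurate on all of them, and predicts $\psi(x)$ within $r/16$ at every failed step. Deletions occur only at those steps, so this expert survives a quiet phase. This gives (iii), and Lemma B.1 applies.

*Part 2, necessity.* Suppose that, for some $\alpha$, there is an $\alpha$-shattered tree of every depth. Choose one for each depth, and enumerate all their nodes as $(\zeta_j,s_j)$. For $x\in D_j$, define
$$f_h(x,u)=4x\,\mathrm{clip}\big((h(\zeta_j)-s_j)/\alpha\big)+u.$$
This is a fully actuated family built on $\mathcal H$.

Fix a controller and the tree of depth $n$. Choose $x_0\in[1,2]$ in the set $D_j$ of its root. At each step, choose a sign $\sigma_t$ with $\sigma_tx_tu_t\ge0$. Then choose $|w_t|\le1$ so that $x_{t+1}=4\sigma_tx_t+u_t+w_t$ lies in the set of the corresponding child, taking $w_t=0$ at the last step.

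Some $h$ realizes these signs, so this is a trajectory of $f_h$. It satisfies $|x_{t+1}|\ge4|x_t|-1\ge3|x_t|$. The gain is therefore at least $3^n/2$, for every $n$.

*Part 3, sufficiency.* Let $\epsilon=1/(16G^2)$. Total boundedness gives a finite $V_0\subseteq\mathcal F$ such that every plant is within $\epsilon|z|$ of one member at all $z$. Run Algorithm 1 with $V=V_0$ at the start of each phase, marking only one model active in each trial. Its proposals are played exactly, so the norm bounds of Lemma 4.1 need no Lipschitz condition. Each failure deletes a model, so (ii) holds with $M=|V_0|$. Conditions (i) and (iii) follow as in the proof of Theorem 4.1.

*Part 3, necessity.* If $\mathcal H$ is not totally bounded, it has an infinite subset $E$ whose pairwise sup distances exceed some $\delta>0$. Let $\bar h$ be an accumulation point of $E$ in the compact space $[-1,1]^{\mathcal Z}$. Every neighborhood of $\bar h$ contains infinitely many members of $E$, while at most one member is within $\delta/2$ of $\bar h$ in the sup norm. So we can choose $h_i\in E$ and $\zeta_i$ inductively with
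$$|h_i(\zeta_j)-\bar h(\zeta_j)|\le\delta/4\quad(j<i),\qquad|h_i(\zeta_i)-\bar h(\zeta_i)|\ge\delta/2.$$

Let $b_j(h)$ be the projection of $4|h(\zeta_j)-\bar h(\zeta_j)|/\delta-1$ onto $[0,1]$. For $u\in D_j$, define the scalar plant
$$f_h(x,u)=2x\,(1-b_j(h)).$$
The plant $f_{h_i}$ is stabilized with gain $1$ by choosing $u\in D_i$ with $|u|\le|x|$, or $u=0$ when $x=0$, since then $x_{t+1}=w_t$. So $\{f_{h_i}\}$ is a family built on $\mathcal H$.

Feed any controller the states $x_t=2^t$ for $t<n$. Choose $i$ larger than the index of every set $D_j$ containing one of its inputs. With $w=0$, the plant $f_{h_i}$ produces exactly these states and then $x_n=2^n$. Since $n$ is arbitrary, no controller has finite gain. ∎
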